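# Exponential Lower Bounds for the Physical Solvability of Symmetric Tridiagonal Inverse Quadratic Eigenvalue Problems from Three Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when prescribed eigenpairs belong to a physical monic symmetric tridiagonal quadratic pencil of order $n$, that is, to a damped chain of unit masses. For odd $n\ge13$ we construct three eigenpairs for which physical solvability is gained and lost at least $2^{(n-11)/2}$ times as a single eigenvector entry varies. Hence, in any criterion made of polynomial equations and inequalities in the eigendata alone, the sum of the degrees is exponential in $n$. We also determine which types of eigendata admit this behaviour, assuming distinct eigenvalues with negative real parts. With at least three eigenpairs and at most one complex conjugate pair, the admissible values of one entry can form $2^{\Theta(n)}$ intervals, and deciding whether a given interval contains an admissible value is NP-complete. For all other types the number of intervals is bounded independently of $n$, and the decision takes polynomial time.

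**Keywords.** Quadratic pencil, inverse quadratic eigenvalue problem, physical realizability, lower bound, NP-completeness.

**AMS subject classifications.** 15A22, 15A29, 65F18, 68Q17, 90C31

## 1 Introduction

Consider a chain of $n\ge2$ unit masses, each joined to its neighbours and to the ground by springs and dampers. Its free motion satisfies

$$\ddot u+C\dot u+Ku=0, \tag{1}$$

and its modes are the eigenpairs of $Q(\lambda)=\lambda^2I+\lambda C+K$. We call the masses *nodes*, and *link* $i$ joins nodes $i$ and $i+1$. Let $e_i,f_i$ be the damping and stiffness of link $i$, and let $\pi_i,\kappa_i$ be those between node $i$ and the ground. Put

$$h_i(\lambda)=e_i\lambda+f_i,\qquad q_i(\lambda)=\lambda^2+\pi_i\lambda+\kappa_i+h_{i-1}(\lambda)+h_i(\lambda),$$

with $h_0=h_n=0$. Then $Q$ is symmetric tridiagonal, with diagonal entries $q_i$ and off-diagonal entries $-h_i$. Bai [1] studied the following inverse problem.

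**TriIQEP.** Given self-conjugate eigendata $\{(\lambda_l,x^l)\}_{l=1}^p$, find real $e_i,f_i,\pi_i,\kappa_i$ such that

$$q_i(\lambda_l)x^l_i=h_{i-1}(\lambda_l)x^l_{i-1}+h_i(\lambda_l)x^l_{i+1},\qquad 1\le i\le n,\quad 1\le l\le p. \tag{2}$$

A solution is *physical* if all $e_i,f_i>0$ and all $\pi_i,\kappa_i\ge0$. These are the sign and diagonal dominance requirements of [1]. A solution is *positive*, or *nonnegative*, if all $4n-2$ parameters are so.

Ram and Elhay [14] reconstructed such pencils from two spectra. For four eigenpairs, Bai [1] gave rank conditions for solvability without sign constraints. He asked for a necessary and sufficient condition on the eigendata for a physical solution [1, Remark 2.4 and Section 7]. Chu, Del Buono, and Yu [6] and Dong, Lin, and Chu [7] reduced physical solvability of related mass-spring models to the consistency of systems of inequalities. This gives a numerical test for exact data, but the test still involves unknowns. To our knowledge, no lower bound was known for conditions from which the unknowns have been eliminated.

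We obtain such a bound by varying one measured number. Throughout, the prescribed eigenvalues are distinct and have negative real parts. The eigendata have *type* $(r,c)$ if there are $r$ real eigenpairs and $c$ conjugate pairs, so $p=r+2c$. The real eigenvectors and the real and imaginary parts of the others form a matrix $X\in\mathbb R^{n\times p}$. A *one-entry family* is obtained by replacing one entry of $X$ by a variable $s$, subject to every eigenvector being nonzero for all $s$. Let

$$\mathcal S=\{s\in\mathbb R:\text{ the TriIQEP has a physical solution}\}.$$

Let $N_{r,c}(n)$ be the largest number of connected components of $\mathcal S$ over all one-entry families of type $(r,c)$ and order $n$.

**Problem U.** Given a one-entry family with rational data and a closed interval with rational endpoints, decide whether the interval meets $\mathcal S$.

We prove the following classification. The lower bound in the table holds for $n\ge3p+4$.

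| Type | $N_{r,c}(n)$ | Problem U |
|---|---|---|
| $p\le2$ or $c\ge2$ | at most an absolute constant | polynomial time |
| $p\ge3$ and $c\le1$ | between $2^{\lfloor(n-3p-2)/2\rfloor}$ and $2^{4n+2}$ | NP-complete |

Problems A1 and A2 of [1], of types $(4,0)$ and $(2,1)$, fall in the second row. Problem A3, of type $(0,2)$, falls in the first. For the types in the second row, no short list of polynomial conditions of low degree can answer Bai's question (Corollary 5.4). Our examples have fixed eigenvalues, and for $p=3$ the alternation survives small perturbations of all the data.

Related phenomena are known for linear programs whose coefficients can be chosen freely. Murty [12] found exponentially many breakpoints in parametric linear programming. Gärtner, Helbling, Ota, and Takahashi [9] showed that the Klee–Minty cube [10] has an exponentially large planar projection. Hardness results for constraint matrices depending on one parameter appear in [4, 5]. We borrow the Klee–Minty inequalities. From Pardalos and Vavasis [13] and Matsui [11] we borrow the idea of a linear function that dominates a square on a polytope and touches it exponentially often. The main new step is to produce this structure within the equations (2), with the parameter confined to one eigenvector entry.

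Section 2 proves the upper bounds. Section 3 rewrites (2) for a special class of three eigenpairs. Section 4 shows that this class can impose an arbitrary affine inequality, up to a gap. Section 5 proves the lower bounds, and Section 6 contains concluding remarks.

## 2 Solvability of TriIQEP with One Uncertain Entry

We begin with a bound that holds for every type.

**Proposition 2.1** *We have $N_{r,c}(n)\le2^{4n+2}$, and Problem U belongs to NP.*

Proof: Write (2) in real form as $M(s)\binom y1=0$, where $y\in\mathbb R^{4n-2}$ lists the parameters. The variable $s$ occurs affinely in at most six rows, so every minor has degree at most six. Choose rows that form a basis of the row space over $\mathbb R(s)$. Let $Z$ be the set of real zeros of those maximal minors of these rows that do not vanish identically. Then $|Z|\le6\cdot2^{4n-1}$.

On each component of $\mathbb R\setminus Z$, the chosen rows span the row space and their maximal minors have constant signs. These signs determine the sign patterns of the vectors in the kernel [3, Chapter 3], and hence physical solvability. So $\mathcal S$ is a union of such components and of points of $Z$. It has at most $|Z|+1$ components.

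If $\mathcal S$ meets the given interval, it does so at an endpoint, at a point of $Z$, or on a whole interval between two consecutive such points. By root separation [2], there is a witness $s$ of degree at most six and polynomial bit size. For this $s$, physical solvability is the feasibility of a linear system over $\mathbb Q(s)$. Cramer's rule gives a solution of polynomial size, which can be checked in polynomial time. □

In the tractable cases we shall replace all but boundedly many nodes by a few linear conditions.

**Lemma 2.2** *Suppose that, for $s\neq0$, membership in $\mathcal S$ is equivalent to the solvability of a system of at most $D$ equations and inequalities, of degree at most two in $s$ and at most $D$ unknowns. Then the number of components of $\mathcal S$ is bounded in terms of $D$. If $D$ is fixed and the system can be computed in polynomial time, Problem U can be solved in polynomial time.*

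Proof: Regard the coefficients as free variables and eliminate the unknowns by the Tarski–Seidenberg theorem [2]. For given $D$ this yields one of finitely many fixed formulas. After substituting the coefficients, we have boundedly many sign conditions on polynomials in $s$ of bounded degree. The value $s=0$ is tested separately by linear programming. □

**Theorem 2.3** *If $p\le2$, then $N_{r,c}(n)$ is bounded by an absolute constant and Problem U is solvable in polynomial time.*

Proof: Choose $\lambda^2+m_1\lambda+m_0$ with $m_0,m_1>0$ vanishing at the prescribed eigenvalues. If $x_i^l\ne0$, equation (2) prescribes $\pi_i\lambda_l+\kappa_i$ in terms of the link parameters. At each node there are at most two such conditions, and they are self-conjugate. They have a real solution $(\pi_i,\kappa_i)$ that tends to $(m_1,m_0)$ as the link parameters tend to zero.

The equations with $x_i^l=0$ are homogeneous and involve only the link parameters. By scaling, a physical solution exists exactly when these homogeneous equations have a solution with all $e_i,f_i>0$.

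Let $s\ne0$ lie in row $j$ of $X$. The homogeneous equations at nodes $1,\dots,j-2$ do not involve $s$. Together with positivity, they confine $(e_{j-2},f_{j-2})$ to the empty set, an open ray, or an open sector. This set is computable by linear programming. The same holds for link $j+1$ and nodes $j+2,\dots,n$. At most three nodes remain, and Lemma 2.2 applies. □

**Theorem 2.4** *The conclusions of Theorem 2.3 also hold if $c\ge2$.*

Proof: Take two prescribed eigenpairs $(\lambda,x)$ and $(\mu,y)$ with distinct eigenvalues in the upper half-plane. For a real polynomial $h$ of degree at most one, put

$$T_ih=(h(\lambda)x_i,\ h(\mu)y_i)\in\mathbb C^2\cong\mathbb R^4.$$

Let $P_i$ be the range of $T_i$, with $T_0=0$, and let $S_i=P_i+P_{i+1}$.

Suppose $s$ lies in row $j$. For $i\le j-2$, consider the homogeneous version of (2), for these two eigenpairs, at nodes $1,\dots,i$. Let $W_i\subseteq\mathbb R^2$ be the projection of its solution space onto $h_i$, and put $W_0=\{0\}$. These spaces do not depend on $s$. We claim that if $\mathcal S\neq\emptyset$, no five consecutive $W_i$ equal $\mathbb R^2$.

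If $W_i=\mathbb R^2$, the equation at node $i$ gives

$$S_i\subseteq P_i+T_{i-1}W_{i-1}\subseteq S_{i-1}.$$

If also $\dim S_i=4$, then $W_{i-1}=\mathbb R^2$ and $\dim S_{i-1}=4$. Repeating this contradicts $W_0=\{0\}$. Hence $\dim S_i\le3$.

Now suppose that $W_i,\dots,W_{i+4}$ all equal $\mathbb R^2$. Then $P_i,\dots,P_{i+5}$ lie in one hyperplane. So there is $(a,b)\in\mathbb C^2\setminus\{0\}$ such that

$$u(t)=\operatorname{Re}\,(a e^{\lambda t}x+b e^{\mu t}y)$$

has $u(0)=\dot u(0)=0$ at nodes $i,\dots,i+5$. Take $s\in\mathcal S$ and a physical solution. By (1) and its derivative, the second and third derivatives of $u$ also vanish at time $0$ at nodes $i+2$ and $i+3$. The Vandermonde matrix of $\lambda,\bar\lambda,\mu,\bar\mu$ is nonsingular, so $ax$ and $by$ vanish at both nodes. Thus $x$ or $y$ has two consecutive zero entries. Since no $h_i$ has a nonreal zero, (2) forces that eigenvector to vanish. This contradiction proves the claim.

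If $j\ge7$, we therefore either find that $\mathcal S$ is empty or find $i\in\{j-6,\dots,j-2\}$ with $\dim W_i\le1$. All equations and sign constraints at nodes and links $1,\dots,i$ then reduce to the condition that $(e_i,f_i)$ lies in a convex subset of a line. This subset is computable by linear programming. We do the same on the right of node $j$, unless the end of the chain is within five nodes.

At most eleven nodes remain. Their equations have degree at most two in boundedly many variables, so boundedly many of them span the rest. Lemma 2.2 applies. □

## 3 Problem Reformulation

We now take $p=3$ and $n=2L+1$. Fix $\tau\in\{0,10\}$ and put

$$\zeta=\lambda+1,\qquad m(\zeta)=\zeta^2+\tau\zeta+9.$$

Let $\zeta_1,\zeta_2$ be the zeros of $m$. We prescribe $\lambda_l=\zeta_l-1$ for $l=1,2$, and $\lambda_3=-1$. The eigenvalues are thus

$$\{-1+3\mathrm i,\,-1-3\mathrm i,\,-1\}\qquad\text{or}\qquad\{-2,\,-10,\,-1\}. \tag{3}$$

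Every link joins an odd node to an even node. Assign to each link real numbers $(v,w)$ with $v>0$ and $m(w)>0$. Define $x^1,x^2$ by $x^1_1=x^2_1=1$ and by requiring, across each link,

$$x^l_{\rm odd}=v(\zeta_l-w)\,x^l_{\rm even},\qquad l=1,2. \tag{4}$$

The vector $x^3$ is zero at the odd nodes and nonzero at the even nodes.

On each link we replace the unknowns $(e,f)$ by

$$\phi=f-e,\qquad z=v\,(e+w\phi/9),$$

so that $h=e\zeta+\phi$. We also write

$$\alpha=e+\frac{\phi+we}{v\,m(w)}=Az+B\phi,\qquad \beta=\frac ev-f-\frac{(1+\tau+w)(\phi+we)}{v\,m(w)},$$

where

$$A=\frac1v+\frac{w}{v^2m(w)},\qquad B=\frac19\Big(\frac{9-w^2}{v\,m(w)}-w\Big).$$

Sums without indices run over the links adjacent to the node under consideration.

**Lemma 3.1** *For these eigendata, (2) is equivalent to the following equations. At each even node $i$,*

$$\sum z=1,\qquad \pi_i=2+\sum\Big[\frac{v\,m(w)+w}{9}\,\phi-\Big(w+\frac1v\Big)z\Big],\qquad \kappa_i=\pi_i-1-\sum\phi. \tag{5}$$

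*At each odd node $i$,*

$$\phi_{i-1}x^3_{i-1}+\phi_ix^3_{i+1}=0,\qquad \pi_i=\tau+2-\sum\alpha,\qquad \kappa_i=\tau+10+\sum\beta. \tag{6}$$

*At the two ends, the first equation in (6) means $\phi_1=\phi_{n-1}=0$.*

Proof: At an even node, the equation for $l=3$ says that $q_i=\zeta^2+a\zeta$ for some $a$. The other two say that

$$\zeta^2+a\zeta-\sum v(e\zeta+\phi)(\zeta-w)=b\,m(\zeta)$$

for some $b$. Comparing coefficients gives

$$b=1-\sum ve,\qquad 9b=\sum vw\phi,\qquad a=\tau b+\sum v(\phi-we).$$

Eliminating $b$ and substituting $e=z/v-w\phi/9$, we get $\sum z=1$ and $a=\sum(v\,m(w)\phi/9-wz)$. Now (5) follows from $\pi_i=a+2-\sum e$ and $\kappa_i=a+1-\sum f$.

At an odd node, the equation for $l=3$ is the first equation in (6). Modulo $m$ we have $1/(\zeta-w)\equiv-(\zeta+\tau+w)/m(w)$. So the other two equations say that

$$q_i=m(\zeta)+\sum\frac1v\Big[e-\frac{(\phi+we)(\zeta+\tau+w)}{m(w)}\Big].$$

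Comparing coefficients in $\lambda$ gives the rest of (6). □

Call a link *balanced* if $0<w<3$ and $v=(9-w^2)/(w\,m(w))$. For a balanced link,

$$B=0,\qquad A=A_0(w):=\frac{9w\,m(w)}{(9-w^2)^2},\qquad \alpha=\frac{(9-w)e+wf}{9-w^2}, \tag{7}$$

and the coefficient of $\phi$ in the formula (5) for $\pi_i$ is $1/w$. The function $A_0$ maps $(0,3)$ onto $(0,\infty)$ and has positive derivative. Since $\partial B/\partial v\ne0$, the map $(v,w)\mapsto(A,B)$ has a nonsingular Jacobian at every balanced link.

We use four kinds of links, $\mathsf a,\mathsf b,\mathsf c,\mathsf d$, in the order

$$(\mathsf{db})\,(\mathsf{ab})^{k+1}\,(\mathsf{cc})\,(\mathsf{ba})^{k'+1}\,(\mathsf{bd}),\qquad n=2(k+k')+11, \tag{8}$$

where $k,k'\ge0$. Each pair in parentheses surrounds an even node and is called a *cell*. There are two *end cells* and one *central cell*. The other cells are called *folds*.

**Lemma 3.2** *There are real algebraic reference values $(\bar v,\bar w,\bar z,\bar\phi)$ for the four kinds of links, depending only on $\tau$, with the following properties.*

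(1) *The kinds $\mathsf a,\mathsf b,\mathsf c$ are balanced, with $\bar w_{\mathsf a}=\omega\in(0,1)$, $\bar w_{\mathsf b}=2-\omega$ and $\bar w_{\mathsf c}<1$. The values for $\mathsf a,\mathsf b$ are rational. For $\mathsf d$ we have $A>0$ and $\partial A/\partial v\neq0$.*

(2) *All $e,f,z$ are positive, and $\sum z=1$ in every cell. Moreover $\bar\phi_{\mathsf a}>0$, $\bar\phi_{\mathsf b}<0$, $\bar\phi_{\mathsf c}<0$ and $\bar\phi_{\mathsf d}=0$.*

(3) *The formulas in (5) and (6) give $\pi=0<\kappa$ at odd nodes, $\pi=\kappa=0$ in folds, $\kappa=0<\pi$ in the central cell, and $\pi,\kappa>0$ in end cells.*

Proof: We omit the bars. Take a small rational $\omega>0$. Define $z_{\mathsf a},z_{\mathsf b},\phi_{\mathsf a},\phi_{\mathsf b}$ by

$$z_{\mathsf a}+z_{\mathsf b}=1,\qquad A_0(\omega)z_{\mathsf a}+A_0(2-\omega)z_{\mathsf b}=\tau+2,$$

$$\phi_{\mathsf a}+\phi_{\mathsf b}=-1,\qquad \frac{\phi_{\mathsf a}}{\omega}+\frac{\phi_{\mathsf b}}{2-\omega}=\sum_{\mathsf a,\mathsf b}\Big(w+\frac1v\Big)z-2.$$

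Then $\pi=\kappa=0$ in a fold, and $\pi=0$ at an odd node between $\mathsf a$ and $\mathsf b$. As $\omega\to0$, we have $\omega v_{\mathsf a}\to1$, $\phi_{\mathsf b}\to-1$, and

$$z_{\mathsf b}\to z_*:=\frac{25(\tau+2)}{18(2\tau+13)}\in\Big\{\frac{25}{117},\frac{50}{99}\Big\},\qquad \frac{z_{\mathsf b}}{v_{\mathsf b}}\to\frac{5(\tau+2)}9,$$

$$\frac{\phi_{\mathsf a}}\omega\to2z_*+\frac{5(\tau+2)}9-\frac32\in\Big\{\frac1{26},\frac{1223}{198}\Big\}.$$

Consequently

$$\frac{e_{\mathsf a}}\omega\to1-z_*,\quad e_{\mathsf b}\to\frac{5\tau+12}9,\quad f_{\mathsf b}\to\frac{5\tau+3}9,\quad \beta_{\mathsf a}\to0,\quad\beta_{\mathsf b}\to\frac{7\tau+23}5.$$

So all the assertions involving only $\mathsf a$ and $\mathsf b$ hold for small $\omega$.

For $\mathsf c$, put $z=1/2$ and define $w$ by $A_0(w)=2A_0(\omega)z_{\mathsf a}$. Then $\alpha_{\mathsf c}=\alpha_{\mathsf a}$, so $\pi=0$ at the adjacent odd nodes. As $\omega\to0$ we have $w\to0$, and hence eventually $w<1/v<1-w$. Choose

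$$2\phi=-w\,\frac{1-w-1/v}{1-w}\in(-w,0).$$

In the central cell this gives $\kappa=0$ and $\pi=1+2\phi>0$. Also $e>1/(2v)>w/2$, so $f=e+\phi>0$. Since $\beta_{\mathsf c}\to0$, we have $\kappa>0$ at the adjacent odd nodes. We now fix $\omega$.

For $\mathsf d$, put $\phi=0$ and $z=z_{\mathsf a}$, and let $w\to-\infty$ through the integers. Since $w/m(w)\to0$, the equation $Az=\tau+2$ has a simple root $1/v$ tending to $(\tau+2)/z$. With this root, $e=f\to\tau+2$ and $\beta\to-(\tau+2)$. Thus $\pi=0$ and $\kappa\to8$ at the end nodes. In the end cells, the term $-wz$ in (5) makes $\pi$ and $\kappa$ tend to $+\infty$. Any sufficiently negative $w$ will do. □

The links $2,\dots,n-2$ are called *inner*. For these put $t_i=\phi_i/\bar\phi_i$. Write

$$x^3_{2j}=\bar x_j\xi_j,\qquad\text{where}\quad\bar x_1=1,\quad \bar x_{j+1}=-\bar\phi_{2j}\bar x_j/\bar\phi_{2j+1}.$$

We call $\xi_j$ the *amplitude* of cell $j$. Every $\bar x_j$ is rational, except possibly the central one, which we denote by $\bar x_*$. The first equation in (6) becomes

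$$\xi_jt_{2j}=\xi_{j+1}t_{2j+1},\qquad1\le j<L. \tag{9}$$

Let $\varrho=(2-\omega)\bar\phi_{\mathsf a}/(\omega|\bar\phi_{\mathsf b}|)$, a positive rational number. Suppose that $v,w,z$ have their reference values and $t$ is arbitrary. In a fold, (5) gives

$$\pi=\frac{|\bar\phi_{\mathsf b}|}{2-\omega}\big[\varrho(t_{\mathsf a}-1)-(t_{\mathsf b}-1)\big],\qquad \kappa=\frac{(1-\omega)|\bar\phi_{\mathsf b}|}{2-\omega}\big[\varrho(t_{\mathsf a}-1)+(t_{\mathsf b}-1)\big].$$

In the central cell, with left and right variables $t_{\mathsf c},t'_{\mathsf c}$, it gives

$$\kappa=|\bar\phi_{\mathsf c}|\,(1/\bar w_{\mathsf c}-1)(2-t_{\mathsf c}-t'_{\mathsf c}).$$

These quantities are nonnegative exactly when

$$|t_{\mathsf b}-1|\le\varrho(t_{\mathsf a}-1)\ \text{ in every fold},\qquad t_{\mathsf c}+t'_{\mathsf c}\le2. \tag{10}$$

Let $\mathcal K(\xi)$ be the polyhedron defined by (9) and (10).

## 4 A Realization Procedure

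The inequalities (10) are local. We next show that, after a small change of $x^1$ and $x^2$, the conditions $\pi_i\ge0$ at the odd nodes add up to one further inequality of our choice.

Given an integer size parameter $H\ge1$, we write $O_*(a)$ for a quantity of modulus at most $(2^nH)^Da$, where $D$ is an absolute constant. Our small parameters will have the form $(2^nH)^{-D'}$, with $D'$ a sufficiently large even constant. The implied constants $D$ do not depend on $D'$.

**Proposition 4.1** *There are absolute constants $\eta,R>0$ with the following property. Given a chain (8) and a rational affine function*

$$\ell(t)=\gamma_1+\sum_{i=2}^{n-2}\gamma_it_i,$$

*one can compute in polynomial time rational $(v_i,w_i)$ such that, for every $\xi\in[1/2,2]^L$:*

(a) *If some $t\in\mathcal K(\xi)$ has $\|t-\mathbf 1\|_\infty\le\eta$ and $\ell(t)\le0$, then the TriIQEP has a positive solution.*

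(b) *If the TriIQEP has a nonnegative solution, then some $t\in\mathcal K(\xi)$ has $\|t\|_\infty\le R$ and $\ell(t)\le1$.*

Proof: Let $H$ bound the $|\gamma_i|$, and put $\epsilon=(2^nH)^{-D'}$.

*Choice of the data.* Let $\bar A_i>0$ be the reference value of $A$ on link $i$. Define $\theta_0=1$ and $\theta_j\bar A_{2j}=\theta_{j-1}\bar A_{2j-1}$ for $1\le j\le L$. Both $\theta_j$ and $1/\theta_j$ are $O_*(1)$.

Choose rational $(v_i,w_i)$ within $O_*(\epsilon)$ of the reference values so that, up to errors $O_*(\epsilon^2)$,

$$A_1=\bar A_1+\frac{\epsilon(\gamma_1-\frac12)}{\bar z_1},\qquad A_i=\bar A_i\quad(i\ge2),\qquad B_i=\frac{\epsilon\gamma_i}{\theta_{\lfloor i/2\rfloor}\bar\phi_i}\quad(2\le i\le n-2).$$

For each link, one Newton step from the reference point followed by rounding suffices. Here we use the nonsingular Jacobian at balanced links and Lemma 3.2(1) at the two end links. The reference values are fixed algebraic numbers, so this takes polynomial time.

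Suppose that $z,\phi$ are bounded by an absolute constant, that $\phi_1=\phi_{n-1}=0$, and that $z_{2j-1}+z_{2j}=1$ for all $j$. Put $u_0=u_{L+1}=0$ and

$$u_j=\theta_j\bar A_{2j}(z_{2j}-\bar z_{2j})=-\theta_{j-1}\bar A_{2j-1}(z_{2j-1}-\bar z_{2j-1}),\qquad 1\le j\le L.$$

The reference value of $\pi$ at each odd node is zero, so (6) gives

$$\theta_j\pi_{2j+1}=u_{j+1}-u_j-\epsilon\,\ell_j(t)+O_*(\epsilon^2+\epsilon|u_1|),\qquad0\le j\le L. \tag{11}$$

Here $\ell_0=\gamma_1-\frac12$, $\ell_L=0$, and $\ell_j=\gamma_{2j}t_{2j}+\gamma_{2j+1}t_{2j+1}$ otherwise. Note that $\sum_j\ell_j=\ell-\frac12$.

*An inward direction.* We define a solution $d$ of (9), working from each end towards the centre. Start with $d_{\mathsf b}=1$ in the end cell, and use (9) to enter the next cell. In each fold put $d_{\mathsf b}=\varrho d_{\mathsf a}/2$, except in the last fold, where $d_{\mathsf b}=-\varrho d_{\mathsf a}/2$.

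All $d_{\mathsf a}$ are positive, and the two central entries are negative. Every $|d_i|$ and $1/|d_i|$ is $O_*(1)$. Adding $\sqrt\epsilon\,d$ to $t$ therefore preserves (9) and increases every slack in (10) by at least $\sqrt\epsilon/O_*(1)$. It changes $t$ and $\ell(t)$ by $O_*(\sqrt\epsilon)$.

*Proof of (a).* Replace $t$ by $t+\sqrt\epsilon\,d$, so that now $\ell(t)\le\frac14$. Define $u$, and thereby $z$, by

$$u_{j+1}-u_j=\epsilon\,\ell_j(t)+\frac{\epsilon(\frac12-\ell(t))}{L+1}.$$

These increments sum to zero, as required, and $u_j=O_*(\epsilon)$. Lemma 3.1 yields a solution of the TriIQEP. By (11),

$$\theta_j\pi_{2j+1}\ge\frac{\epsilon}{4(L+1)}-O_*(\epsilon^2)>0.$$

The numbers $v,w,z$ are within $O_*(\epsilon)$ of their reference values, and the slacks in (10) are at least $\sqrt\epsilon/O_*(1)$. Hence $\pi,\kappa>0$ in the folds and $\kappa>0$ in the central cell.

Every other parameter has a positive reference value. Only finitely many local configurations occur, so these parameters remain positive if $\eta$ is a small enough absolute constant.

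*Proof of (b).* On an inner link, (7) and continuity show that $\alpha$ is at least a positive constant times $e+f$ whenever $e,f\ge0$. The same holds on an end link, where $e=f$ and $\alpha=Ave$. Every link touches an odd node, where $\sum\alpha\le\tau+2$. Hence $z,\phi,t$ are bounded by an absolute constant.

Now (11) gives $u_{j+1}-u_j\ge-O_*(\epsilon)$. Since $u_0=u_{L+1}=0$, it follows that $u_j=O_*(\epsilon)$ for all $j$. Summing (11) then yields $\ell(t)\le\frac12+O_*(\epsilon)$. Also $z-\bar z=O_*(\epsilon)$, so (10) holds up to errors $O_*(\epsilon)$. The point $t+\sqrt\epsilon\,d$ has the required properties. □

## 5 Lower Bound Analysis

We now choose $\ell$ and all amplitudes except the central one, $\xi_*$. The variable entry of $X$ is $s=\bar x_*\xi_*$.

A sequence $\nu=(\nu_1,\dots,\nu_k)$ of positive integers is *superincreasing* if each term exceeds the sum of the earlier ones. Let $V(\nu)$ be the set of sums $\sum_j\pm\nu_j$. Fix a rational $\iota_0$ with $0<\iota_0\le\min\{1/4,\eta/2\}$.

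**Proposition 5.1** *Let $\nu,\nu'$ be superincreasing sequences of lengths $k\ge1$ and $k'\ge0$. If $k'=0$, put $\iota=0$ and $T=V(\nu)$. Otherwise put $\iota=\iota_0$ and $T=V(\nu)\cap V(\nu')$.*

*One can compute in polynomial time a rational one-entry family of order $2(k+k')+11$, with either set of eigenvalues (3), and a rational $\delta>0$ with $\delta(1+\sum_j\nu_j)\le1/4$, such that:*

(a) *For each $\mu\in T$ there is a positive solution at $\xi_*=1+(1+\iota^2)\mu\delta/2$.*

(b) *If there is a nonnegative solution at $\xi_*\in[1/2,2]$, then $|2(\xi_*-1)/\delta-(1+\iota^2)\mu|<1/2$ for some $\mu\in T$.*

Proof: Let $H$ be the largest term of $\nu$ and $\nu'$, and put $\delta=(2^nH)^{-D'}$.

*The amplitudes.* Renumber the cells to the left of the centre as $j=-1,0,\dots,k$, starting with the end cell. Put

$$\nu_0=0,\qquad\chi_k=0,\qquad\chi_{j-1}=\chi_j+\varrho^{\,j-k-1}\nu_j\quad(0\le j\le k).$$

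Give cell $j$ the amplitude $(1+\iota)(1+\delta\chi_j)$, which lies in $[1/2,2]$. With $t_{\mathsf a,j},t_{\mathsf b,j}$ denoting the variables in that cell, put

$$y_j=\varrho^{\,k-j}(1+\delta\chi_j)(t_{\mathsf b,j}-1)/\delta.$$

Equation (9) between cells $j-1$ and $j$ reads

$$(1+\delta\chi_j)(t_{\mathsf a,j}-1)=\delta\varrho^{\,j-k-1}(y_{j-1}+\nu_j).$$

So the fold inequalities take the Klee–Minty form

$$|y_j|\le y_{j-1}+\nu_j,\qquad0\le j\le k. \tag{12}$$

Define

$$\Psi=\sum_{j=1}^k\big[(y_{j-1}+\nu_j)^2-y_j^2\big],\qquad \Phi=\Psi+y_k^2-y_0^2=\sum_{j=1}^k(2\nu_jy_{j-1}+\nu_j^2).$$

Every term of $\Psi$ is nonnegative under (12), and $\Phi$ is affine in $t$.

Make the mirror-image definitions on the right, using $k'$, the weights $\iota\nu_j'$, and the factor $1-\iota$ in place of $1+\iota$. This defines $y_j',\Psi',\Phi'$. Abbreviate

$$y=y_k,\qquad y'=y'_{k'},\qquad\sigma=(1+\iota)y+(1-\iota)y',\qquad\Delta=2-t_{\mathsf c}-t'_{\mathsf c}.$$

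The two equations (9) next to the central cell are

$$\xi_*t_{\mathsf c}=(1+\iota)(1+\delta y),\qquad\xi_*t'_{\mathsf c}=(1-\iota)(1+\delta y'). \tag{13}$$

Their sum is

$$\xi_*(2-\Delta)=2+\delta\sigma. \tag{14}$$

*The affine function.* Put

$$\Gamma=\frac2{\delta^2}\Big[\frac{t_{\mathsf c}}{1+\iota}-\frac{t'_{\mathsf c}}{1-\iota}-\delta(y-y')\Big],\qquad J=(1+\iota+\iota^2)\Phi+\iota\Phi'+\Gamma,$$

$$\Pi=y_{-1}+y'_{-1}+\Delta,\qquad\ell=\delta^{-1/2}\,(J+\delta^{-4}\Pi)-1.$$

The function $\ell$ is affine in $t$. Its coefficients are rational, have polynomial bit size, and do not depend on $\xi_*$. Apply Proposition 4.1 to $\ell$. In the rest of this proof, $O_*$ refers to the present $H$.

On $\mathcal K(\xi)$ the three terms of $\Pi$ are nonnegative. Suppose that $t\in\mathcal K(\xi)$ and $\Pi=O_*(\delta^2)$. By (12), all $y_j,y_j'$ are $O_*(1)$, and $y_0,y_0'$ are $O_*(\delta^2)$. By (13) and (14),

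$$\Gamma=\frac2\delta(y-y')\Big(\frac1{\xi_*}-1\Big)=-(y-y')\,\frac{2(\sigma+\Delta/\delta)}{2+\delta\sigma}=-\sigma(y-y')+O_*(\delta).$$

Together with the identity

$$(1+\iota+\iota^2)y^2+\iota y'^2-\sigma(y-y')=(\iota y+y')^2,$$

this gives

$$J=(1+\iota+\iota^2)\Psi+\iota\Psi'+(\iota y+y')^2+O_*(\delta). \tag{15}$$

*Proof of (a).* Set $y_{-1}=y_0=0$ and $y_j=\pm(y_{j-1}+\nu_j)$ for $j\ge1$. Since $\nu$ is superincreasing, $y_{j-1}+\nu_j>0$. Thus (12) holds and $\Psi=0$. The possible values of $y_k$ are exactly the elements of $V(\nu)$, so we can arrange $y=\mu$. In the same way we arrange $y'=-\iota\mu$ and $\Psi'=0$.

Then $\sigma=(1+\iota^2)\mu$. At the stated $\xi_*$, determine the remaining entries of $t$ from (9). Equation (14) gives $\Delta=0$, so $t\in\mathcal K(\xi)$ and $\Pi=0$. By (15), $\ell(t)=-1+O_*(\delta^{1/2})\le0$. Also $\|t-\mathbf1\|_\infty\le\iota+O_*(\delta)\le\eta$. Proposition 4.1(a) applies.

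*Proof of (b).* Proposition 4.1(b) gives $t\in\mathcal K(\xi)$ with $\|t\|_\infty\le R$ and

$$J+\delta^{-4}\Pi\le2\delta^{1/2}.$$

The bound on $t$ implies $J=O_*(\delta^{-2})$, so $\Pi=O_*(\delta^2)$ and (15) applies. Since $J\le2\delta^{1/2}$, the nonnegative quantities $\Psi$, $\iota\Psi'$ and $(\iota y+y')^2$ are all $O_*(\delta^{1/2})$.

By (12), the $j$th term of $\Psi$ is at least $(y_{j-1}+\nu_j-|y_j|)^2$. Hence $y_j=\pm(y_{j-1}+\nu_j)+O_*(\delta^{1/4})$ for each $j\ge1$. It follows that $y=\mu+O_*(\delta^{1/4})$ for some $\mu\in V(\nu)$, and then $y'=-\iota\mu+O_*(\delta^{1/4})$.

If $k'>0$, the same argument gives $y'=\iota\mu'+O_*(\delta^{1/4})$ with $\mu'\in V(\nu')$. The integer $\mu+\mu'$ is $O_*(\delta^{1/4})$, so it is zero. As $V(\nu')$ is symmetric, $\mu\in T$ in either case. Finally, (14) gives

$$2(\xi_*-1)/\delta=\sigma+O_*(\delta)=(1+\iota^2)\mu+O_*(\delta^{1/4}).\qquad\square$$

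We can now give the main example.

**Theorem 5.2** *Let $k\ge1$ and $n=2k+11$, and take either set of eigenvalues (3). There are a one-entry family and equally spaced points $s_j$, $|j|\le2^k$, such that:*

(1) *for odd $j$, the TriIQEP at $s_j$ has a positive solution;*

(2) *for even $j$, it has no nonnegative solution.*

*Both statements persist under all sufficiently small self-conjugate perturbations of the eigendata.*

Proof: Apply Proposition 5.1 with $\nu=(1,2,\dots,2^{k-1})$ and $k'=0$. Then $T$ consists of the odd integers of modulus less than $2^k$. The points $s_j=\bar x_*(1+j\delta/2)$ satisfy (1) and (2).

The $3n$ equations in Lemma 3.1 are consistent and independent. So (2) has full row rank, and a positive solution persists under small perturbations.

Suppose statement (2) failed for a sequence of perturbations tending to zero. A bounded subsequence of nonnegative solutions would yield a nonnegative solution for the original data, which is impossible. Normalizing an unbounded sequence would yield a nonzero nonnegative solution of the homogeneous equations. These include $\phi_1=\phi_{n-1}=0$ and $\pi_i+\sum\alpha=0$ at the odd nodes. The lower bound for $\alpha$ in the proof of Proposition 4.1(b) forces all $e,f$ to vanish, and then all $\pi,\kappa$ vanish too. This is a contradiction. □

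In particular, the eigenvectors in Theorem 5.2 can be taken to have no zero entries at any of the points $s_j$.

**Theorem 5.3** *Fix a type $(r,c)$ with $p=r+2c\ge3$ and $c\le1$. Then*

$$2^{\lfloor(n-3p-2)/2\rfloor}\le N_{r,c}(n)\le2^{4n+2}\qquad(n\ge3p+4),$$

*and Problem U is NP-complete. The lower bound and the hardness hold with a fixed set of eigenvalues.*

Proof: We first extend a family from Proposition 5.1, of order $n_0$, to $p$ eigenpairs and any order $n\ge n_0+3(p-3)$, without changing $\mathcal S$. Put $x_i^l=x_{n_0}^l$ for $i>n_0$ and $l\le3$. For $1\le l\le p-3$, put $\lambda_{3+l}=-10-l$ and $i_l=n_0+3l-2$. Let $x^{3+l}$ equal $1$ at node $i_l$, $-1$ at node $i_l+1$, and $0$ elsewhere.

The new links cancel from the equations for the first three eigenpairs. So a physical solution of the extended problem restricts to one of the original problem. Conversely, given a physical solution of the original problem, take $(\pi_i,\kappa_i)=(\tau+2,\tau+10)$ at the new nodes. The only remaining equations are

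$$h_{i_l-1}(\lambda_{3+l})=h_{i_l+1}(\lambda_{3+l})=0,\qquad2h_{i_l}(\lambda_{3+l})=-m(\lambda_{3+l}+1).$$

They involve distinct new links. They can be satisfied with positive coefficients, because $e\lambda+f$ with $e,f>0$ can take any real value at a given $\lambda<0$.

The lower bound now follows from Theorem 5.2 with $k=\lfloor(n-3p-2)/2\rfloor$, taking $\tau=0$ if $c=1$ and $\tau=10$ if $c=0$. Proposition 2.1 gives the upper bound and membership in NP.

For hardness we use the NP-complete problem PARTITION [8]: given positive integers $a_1,\dots,a_k$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. Put

$$U=\sum_ja_j,\qquad\nu_j=3^jU,\qquad\nu_j'=3^jU+a_j.$$

Both sequences are superincreasing. For signs $\varepsilon_j,\varepsilon_j'$, the equality $\sum_j\varepsilon_j\nu_j=\sum_j\varepsilon_j'\nu_j'$ means

$$\sum_j(\varepsilon_j-\varepsilon_j')3^jU=\sum_j\varepsilon_j'a_j.$$

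The left side is a multiple of $6U$ and the right side has modulus at most $U$, so both vanish. Conversely, a partition gives such an equality with $\varepsilon=\varepsilon'$. Thus $T\ne\emptyset$ exactly when a partition exists.

Choose an interval with rational endpoints that contains $\bar x_*\cdot[3/4,5/4]$ and lies in $\bar x_*\cdot[1/2,2]$. By Proposition 5.1, it meets $\mathcal S$ exactly when $T\neq\emptyset$. □

**Corollary 5.4** *Let $p\ge3$, $c\le1$ and $n\ge3p+4$. Suppose that physical solvability for eigendata of type $(r,c)$ and order $n$ is expressed by a Boolean combination of sign conditions on real polynomials in the real and imaginary parts of the eigendata. Then the degrees of these polynomials sum to at least $2^{\lfloor(n-3p-2)/2\rfloor}$.*

Proof: Restrict the polynomials to the family used for the lower bound in Theorem 5.3. The truth value changes across each of the $2^{k+1}$ closed intervals between consecutive points $s_j$. Each interval therefore contains a zero of a restricted polynomial that does not vanish identically. A point lies in at most two of these intervals, so there are at least $2^k$ such zeros. □

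**Remark 5.5** *For noisy data, [1] replaces (2) by a bound on the residual. At the even-indexed points of Theorem 5.2, the residual has a positive lower bound over all nonnegative parameters, since a linear image of an orthant is closed. For every sufficiently small positive tolerance, the relaxed problem is therefore infeasible at those points and strictly feasible at the odd-indexed ones.*

## 6 Concluding Remarks

We have determined, for each type of eigendata with distinct stable eigenvalues, whether physical solvability depends simply on one eigenvector entry. It does so for at most two eigenpairs, and whenever two conjugate pairs are present. For every other type it can alternate exponentially often, which rules out a short polynomial criterion.

The results have three limitations. First, the spacing $\delta$ is exponentially small and the reduction starts from PARTITION, so we do not claim strong NP-hardness. Second, for $p\ge4$ our examples are nongeneric and their solutions are not unique. Under the uniqueness hypotheses of [1, Theorem 2.2], physical solvability can be read off from Cramer's rule. Third, Theorem 2.4 concerns one varying entry and does not give a short criterion in all the entries at once.

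Whether such a criterion exists for two conjugate pairs is left open, as is the exact exponential growth rate in Theorem 5.3.
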